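# Survival Games Learn $K$ Bins for the Price of One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time survival models are usually fit by maximum likelihood and judged by Brier score. Han et al. (2021) found that inverse-weighted Brier games give better models on small samples, and left open why, since both objectives target the same distribution. We prove that the two methods can differ in sample complexity by a factor of $K$, the number of time bins. Let each bin have its own hazard from an arbitrary bounded class, with no relation between bins. Every Nash equilibrium of a multi-player Brier game then has excess Brier score bounded by the Rademacher complexity of a single bin. Likelihood training with separate parameters for each bin needs $K$ times more data, even with regularization and ideal early stopping. For high-dimensional additive hazards the game attains the minimax rate $(\log D/n)^{1/2}$, while likelihood cannot beat $(\log D/n)^{2/5}$ with any choice of bins. For softmax networks of any depth we prove a lower bound of order $\sqrt K$ samples.

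## 1 Introduction

Survival models predict when an event will occur from data in which some event times are censored. A common design cuts time into $K$ bins, gives each bin an output head, and maximizes the likelihood (Lee et al., 2018; Kvamme and Borgan, 2019). The fitted curves are then compared by Brier score (BS).

Han et al. (2021) proposed to train on BS itself. Under censoring this takes a game, in which a failure model and a censoring model supply each other's inverse weights. In their experiments the games beat likelihood on small training sets, and the gap closed on large ones. Their theory concerns stationary points with infinite data, so it cannot distinguish the two methods. They asked how objectives with a common optimum come to differ on finite data, and how much data removes the difference.

Classical theory favors likelihood, which is asymptotically efficient in a regular, well-specified model. The game also has a second distribution to learn. One might therefore expect any advantage of the game to come from misspecification or poor tuning.

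We show that the advantage survives correct specification and ideal tuning, and that it grows without bound in $K$. In hazard form, likelihood splits into $K$ problems with about $n/K$ events each. Their errors can share a direction, and then they accumulate in the survival curve. A player who minimizes BS at time $t$ sees the error accumulated before $t$ and can offset it. The curve is then accurate long before any single hazard can be estimated.

We first prove that all equilibria of a Brier game are accurate at a sample size independent of $K$. We then prove lower bounds for broad families of procedures that contain likelihood training. The table gives the sample size needed for a small constant excess BS, under the conditions of the cited statements.

| Problem | Game | Likelihood |
|---|---|---|
| Any class of dimension $d$, bounded separate heads (Prop. 3) | $O(d)$ | $\Omega(Kd)$ |
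| Additive hazards on $D$ features, any separate heads (Prop. 4) | $O(\log D)$ | $\Omega(K\log D)$ |
| Single-index hazards in $\mathbb R^d$, any separate heads (Prop. 5) | $O(d)$ | $\Omega(Kd/\log K)$ |
| $D$ features, softmax head on any trained network (Prop. 6) | $O(\log D)$ | $\Omega(\sqrt K)$ |

## 2 Notation and background on IPCW

**Notation.** The failure time $T$ and censoring time $C$ lie in $\{1,\dots,K+1\}$, where $K+1$ means beyond the horizon. The data are $n$ copies of $(X,U,\Delta)$, with $U=\min(T,C)$ and $\Delta=\mathbb 1[T\le C]$. We write $F_t(x)$ and $G_t(x)$ for models of the conditional CDFs of $T$ and $C$. Bars denote survival functions, stars denote the truth, and $dF_t=F_t-F_{t-1}$. The norm $\|\cdot\|$ is that of $L^2(X)$, and $P_n$ is the sample average.

**Models.** Let $\mathcal H$ be a class of functions of $x$ with values in $[0,B]$, which we call intensities. Assume $K\ge\max(B,2)$. A failure model picks any $\lambda_1,\dots,\lambda_K\in\mathcal H$. With $\Lambda_t=K^{-1}\sum_{s\le t}\lambda_s$, it predicts

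$$F_t=1-e^{-\Lambda_t}\quad\text{(hazard head)}\qquad\text{or}\qquad F_t=\frac{\Lambda_t}{1+\Lambda_K}\quad\text{(softmax head)}.$$

The second is a softmax with logits $\log(\lambda_t/K)$ and a zero logit for $K+1$. We use the hazard head unless stated otherwise. The censoring model has the same form, with intensities $\gamma_t\in\mathcal H$ and sums $\Gamma_t$.

**Assumptions.** The data are i.i.d., $T$ and $C$ are independent given $X$, and both true distributions belong to the model. Positivity follows from the bound $B$. We assume no smoothness in $t$. We take $\mathcal H$ pointwise separable, so that suprema are measurable.

With independent uniform signs $\sigma_i$, put

$$\mathfrak R_n=\mathbb E\sup_{\lambda\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\sigma_i\lambda(X_i)\Big|,\qquad r_n=\mathfrak R_n+\sqrt{\frac{\log(2/\delta)}{n}}.$$

If $\mathcal H$ has pseudo-dimension $d$, then $\mathfrak R_n=O(B\sqrt{d/n})$ (van der Vaart and Wellner, 1996). The positive constants $c_B,C_B$ depend only on $B$.

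**IPCW estimators.** Inverse probability of censoring weighting (IPCW) replaces $\mathbb 1[T\le t]$ and $\mathbb 1[C\le t]$ by

$$Y_t=\frac{\Delta\,\mathbb 1[U\le t]}{\bar G_{U-1}(X)},\qquad Y'_t=\frac{(1-\Delta)\,\mathbb 1[U\le t]}{\bar F_{U}(X)}.$$

For fixed models, their conditional means given $X$ are

$$m_t=\sum_{s\le t}\frac{\bar G^\star_{s-1}}{\bar G_{s-1}}\,dF^\star_s,\qquad m'_t=\sum_{s\le t}\frac{\bar F^\star_{s}}{\bar F_{s}}\,dG^\star_s. \tag{1}$$

These equal $F_t^\star$ and $G_t^\star$ when the weights are correct.

## 3 Brier evaluation and likelihood training

The uncensored BS of $F$ at time $t$ exceeds that of the truth by $\|F_t-F^\star_t\|^2$. We study the average and the worst case over time:

$$\mathrm{Reg}(F)=\frac1K\sum_{t\le K}\|F_t-F_t^\star\|^2\ \le\ \mathrm{Reg}_\infty(F)=\max_{t\le K}\|F_t-F_t^\star\|^2 .$$

Our lower bounds use two structural features of likelihood.

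**Hazard likelihood separates over bins.** In terms of hazards $h_t(x)\in[0,1]$ and labels $N_{it}=\Delta_i\mathbb 1[U_i=t]$, the log likelihood is

$$\sum_{t\le K}\ \sum_{i:\,U_i\ge t}\Big[N_{it}\log h_t(X_i)+(1-N_{it})\log\big(1-h_t(X_i)\big)\Big].$$

Let $Z$ consist of all pairs $(X_i,U_i)$ and the random seed. Call a learner *bin-wise* if each fitted function $\hat h_t$ is determined by $Z$ and the indicators $\{\Delta_i:U_i=t\}$.

Likelihood training is bin-wise when the heads have separate parameters. Examples are linear heads on frozen features and a separate deep network for each bin. The definition allows exact maximization, SGD or Adam with a preset schedule, and any penalty that is a sum over bins.

To allow coarser grids, call a learner *block-wise with mesh $\ell$* if $Z$ determines a partition of $\{1,\dots,K\}$ into intervals of at most $\ell K$ bins, and the hazards in each interval are determined by $Z$ and the $\Delta_i$ with $U_i$ in that interval. Bin-wise learners have mesh $1/K$. Every learner has mesh $1$.

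**Softmax likelihood ignores the order of bins.** If nobody is censored before the horizon, the negative log likelihood is the multiclass cross-entropy. Call a learner *order-blind* if permuting the labels $1,\dots,K$ in its training data permutes its predicted probabilities in the same way, in distribution. Cross-entropy training by SGD or Adam is order-blind for any network whose $K$ output units are initialized exchangeably and regularized alike. All layers may be trained.

**Tuning.** A learner may produce $M$ candidates, such as all checkpoints under all hyperparameters. Each candidate must be bin-wise (or block-wise), or the list as a whole must be order-blind. The reported model $\hat F$ is one of the candidates. The rule that selects it may use all the data and even the true distribution.

## 4 Survival games on finite data

### 4.1 Definition of the multi-player game

As in the multi-player construction of Han et al., there are $2K$ players. One controls $\lambda_t$ and minimizes $\ell_F^t$, and another controls $\gamma_t$ and minimizes $\ell_G^t$, where

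$$\ell_F^t=P_n\big(F_t(X)-Y_t\big)^2,\qquad \ell_G^t=P_n\big(G_t(X)-Y_t'\big)^2. \tag{2}$$

Up to a term the player does not control, $\ell^t_F$ is the IPCW estimate $P_n[F_t^2+(1-2F_t)Y_t]$ of BS at time $t$. Westling et al. (2024) use this form. Han et al. allow any IPCW form in their definition, but work with that of Graf et al. (1999), which we treat in Section 4.3.

A profile is an *$\eta$-equilibrium* if no player can lower its own loss by more than $\eta/K$. This scaling is natural because one player can change its loss by only $O(1/K)$.

In the order $\lambda_1,\gamma_1,\lambda_2,\gamma_2,\dots$, no loss depends on a later player. One pass therefore finds an $\eta$-equilibrium for any $\eta>0$.

> **Algorithm 1: Forward sweep.** For $t=1,\dots,K$:
> 1. Choose $\lambda_t\in\mathcal H$ to minimize $\ell_F^t$ within $\eta/K$.
> 2. Choose $\gamma_t\in\mathcal H$ to minimize $\ell_G^t$ within $\eta/K$.

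If $\mathcal H$ is convex and $B\le\log 2$, every step is a convex problem. Indeed, for $v=ae^{-z}$ the second derivative of $(v-y)^2$ in $z$ is $2v(2v-y)$, and here $v\ge1/2$ and $y\le1$.

### 4.2 Every equilibrium is accurate, for any number of bins

**Proposition 1.** *For every $B$, $\mathcal H$, $K$ and distribution of $X$, with probability at least $1-\delta$, every $\eta$-equilibrium of the game (2) satisfies*

$$\mathrm{Reg}_\infty(F)+\mathrm{Reg}_\infty(G)\le C_B\,(r_n+\eta).$$

The proof is in Appendix B. The model contains $2K$ unrelated functions, yet the bound contains the complexity of one. All players use the same sample, and no initial estimate of the censoring distribution is needed. With infinite data and $\eta=0$, the proof shows that the truth is the only Nash equilibrium, with covariates and for any class.

The proof uses only that each player does as well as it would by playing its true intensity. This limits the growth of the squared error to $O(1/K)$ times the current squared error, plus $O((r_n+\eta)/K)$, per move. The $2K$ moves then cost a constant factor.

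### 4.3 The summed game

The Brier experiments of Han et al. use two players, who minimize the averages over $t\le K$ of

$$P_n\Big[\bar F_t^2\,Y_t+F_t^2\,\frac{\mathbb 1[U>t]}{\bar G_t}\Big]\qquad\text{and}\qquad P_n\Big[\bar G_t^2\,Y'_t+G_t^2\,\frac{\mathbb 1[U>t]}{\bar F_t}\Big]. \tag{3}$$

Here an $\eta$-equilibrium is a pair from which neither player can gain more than $\eta$. The sample complexity of this game is also free of $K$ when events are uncommon.

**Proposition 2.** *Let $B\le1/8$ and use either head. With probability at least $1-\delta$, the true pair is a $C_Br_n$-equilibrium of the game (3), and every $\eta$-equilibrium satisfies*

$$\mathrm{Reg}(F)+\mathrm{Reg}(G)\le C_B\,r_n+7\eta .$$

The proof is in Appendix C. The lower bounds below hold for every $B>0$, so they separate likelihood from both games.

## 5 Likelihood on finite data

### 5.1 Likelihood pays for every bin, in every class

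The class $\mathcal H$ *$\kappa$-shatters* $x_1,\dots,x_d$ if there are levels $a_j$ such that, for each $\sigma\in\{\pm1\}^d$, some $\lambda_\sigma\in\mathcal H$ has $\sigma_j(\lambda_\sigma(x_j)-a_j)\ge\kappa$ for all $j$. We take $\mathcal H$ closed under $\lambda\mapsto B-\lambda$. Adding these reflections raises $\mathfrak R_n$ by at most $B/\sqrt n$.

**Proposition 3.** *Suppose $\mathcal H$ $\kappa$-shatters $d$ points and*

$$\frac{nB}{K}+\log M\le\frac{\kappa^2d}{2B^2}.$$

*For every bin-wise learner whose fitted intensities lie in $[0,B]$, some distribution in the model gives $\mathbb E\,\mathrm{Reg}(\hat F)\ge e^{-2B}\kappa^2/12$.*

The proof is in Appendix D. For example, $\{x\mapsto B\,\mathrm{sigmoid}(w\cdot x):w\in\mathbb R^d\}$ has pseudo-dimension $d$ and $(B/4)$-shatters the coordinate vectors. Over this one model, the game needs $O(d)$ samples and maximum likelihood needs $\Omega(Kd)$.

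### 5.2 The game is minimax optimal and no grid makes likelihood so

We now drop the bound on fitted intensities and compare whole learning curves. Let $X$ be uniform on $\{\pm1\}^D$, and let $\mathcal A_D$ be the convex class of affine functions from this cube to $[0,B]$. Their slopes have $\ell_1$ norm at most $B/2$, so $\mathfrak R_n\le C_B\sqrt{\log D/n}$. By Proposition 1, the forward sweep with $\eta\le n^{-1/2}$ has

$$\mathbb E\,\mathrm{Reg}_\infty(F)\le C_B\sqrt{\log D/n}. \tag{4}$$

**Proposition 4.** *Let $\mathcal H=\mathcal A_D$ with $D\ge C_B(nKM)^4$.*

*(a) For every block-wise learner with mesh $\ell\in[1/K,1]$, some distribution in the model gives*

$$\mathbb E\,\mathrm{Reg}(\hat F)\ge c_B\min\Big\{1,\sqrt{\frac{\log D}{n\ell}}\Big\}.$$

*(b) Let $n\ge\log D$ and $K\ge n^{1/5}$. Suppose each candidate is block-wise, with any partition, and its hazard is constant in time within each block. Then some distribution in the model gives*

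$$\mathbb E\,\mathrm{Reg}_\infty(\hat F)\ge c_B\Big(\frac{\log D}{n}\Big)^{2/5}.$$

The proof is in Appendix E. With $\ell=1$, part (a) shows that (4) is minimax optimal. With $\ell=1/K$, it shows that likelihood with $n$ samples can at best match the rate of the game with $n/K$ samples. The usual remedy is to merge bins. Part (b) shows that even the best such grid leaves a worse exponent.

### 5.3 The gap persists in moderate dimension

The next result needs neither bounded fits nor a large number of features. Let $X$ be uniform on the sphere of radius $\sqrt d$, and let $\mathcal H$ consist of the functions $\lambda_w(x)=\frac B4(2+\tanh(w\cdot x))$ for $w\in\mathbb R^d$. The game needs $O(d)$ samples.

**Proposition 5.** *If $(n/K+\log K)\,\log K\,\log^2(2M)\le c_B\,d$, then for every bin-wise learner some distribution in this model gives $\mathbb E\,\mathrm{Reg}(\hat F)\ge c_B$.*

The proof is in Appendix F.

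### 5.4 Depth does not remove the dependence on $K$

**Proposition 6.** *Let $K$ be even, $n\le\sqrt{K/(1+B)}$ and $D\ge C_BM^2\log K$. For every order-blind learner there is a distribution with $C=K+1$ that gives $\mathbb E\,\mathrm{Reg}(\hat F)\ge c_B$. This distribution belongs to the model with $\mathcal H=\mathcal A_D$ under both heads.*

The proof is in Appendix G. On these distributions the multi-player game needs $O(\log D)$ samples. For $B\le1/8$, so does the summed game with a softmax head.

## 6 Related Work

**Training with scoring rules.** Han et al. (2021) prove that the truth is stationary for their games, and that it is the only stationary point of the multi-player Brier game without covariates. Westling et al. (2024) and Alberge et al. (2025) also alternate between failure and censoring models. Rindt et al. (2022) and Jonkers et al. (2026) study which scores are proper under censoring. Ausset et al. (2022) bound the risk of IPCW training with a kernel estimate of the censoring distribution. We know of no earlier proof that Brier training needs fewer samples than likelihood in a well-specified survival model.

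**Empirical comparisons.** Kvamme and Borgan (2019) observe that likelihood prefers coarse grids on small samples. Li et al. (2019) motivate a cumulative loss by noting that cross-entropy ignores the order of bins. Kopper et al. (2024) and Alberge et al. (2026) study the choice of survival loss experimentally.

**Sequential fitting.** Aalen's (1989) estimator sums unbiased least-squares increments and needs no smoothness in time. It is specific to linear models. Its increments can be negative, so it is outside our lower bounds, which require valid hazards. Letting each step correct earlier errors is an idea found in extremal aiming (Krasovskii and Subbotin, 1988), greedy approximation (Jones, 1992) and forward training (Ross and Bagnell, 2010). Proposition 1 must in addition control two fitted sequences that define each other's targets.

**Lower bounds.** The accumulation of bias over many small likelihood problems goes back to Neyman and Scott (1948). We treat bins as machines that cannot communicate, in the spirit of distributed estimation bounds (Shamir, 2014; Braverman et al., 2016). The rate in (4) is the familiar rate of convex aggregation (Tsybakov, 2003). Deriving a lower bound from a symmetry of the algorithm, as in Proposition 6, follows Ng (2004).

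## 7 Discussion

Two proper objectives for the same well-specified model can need very different amounts of data. With separate heads of dimension $d$, the game becomes accurate at $n$ of order $d$, and likelihood can remain inaccurate until $n$ is of order $Kd$. This gives one precise answer to the small-sample question of Han et al.

The results have limits. The lower bounds are worst case, and the constant in Proposition 1 is doubly exponential in $B$. They therefore establish a mechanism and do not predict the size of any particular experimental gap. The upper bounds concern equilibria, which gradient methods need not find in nonconvex classes. For the summed game they require $B\le1/8$.

The factor-$K$ bounds do not cover likelihood with penalties that tie bins together. For a trained shared network we have only the $\sqrt K$ bound, with censoring at the horizon alone. The exact cost of likelihood training with learned shared features remains open.

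## Appendix A: Tools

### A.1 Standard inequalities

- **Finite classes** (Massart, 2000). For finite $V\subset\mathbb R^d$, we have $\mathbb E\max_{v\in V}\sigma\cdot v\le\max_{v\in V}|v|_2\sqrt{2\log|V|}$.
- **Vector contraction** (Maurer, 2016). If $\Psi$ is $L$-Lipschitz in the Euclidean norm and $v_i(s)$ are vectors indexed by $s$, then
$$\mathbb E\sup_s\sum_i\sigma_i\Psi(v_i(s))\le\sqrt2\,L\,\mathbb E\sup_s\sum_{i,k}\sigma_{ik}v_{ik}(s).$$
- **Lévy's inequality** (Ledoux and Talagrand, 1991). For independent symmetric vectors $\xi_i$ in a normed space, $\mathbb E\max_k\|\sum_{i\le k}\xi_i\|\le2\,\mathbb E\|\sum_{i\le n}\xi_i\|$.

### A.2 Uniform convergence free of $K$

Let $\mathcal B$ contain the following functions of $(X,U,\Delta)$, for all $t$ and all choices of intensities in $\mathcal H$:

- $\lambda(X)$;
- $\Lambda_\tau(X)$, where $\tau$ is $t$, $U-1$ or $\min(U,K)$;
- $\Delta\mathbb 1[U\le t]$, $(1-\Delta)\mathbb 1[U\le t]$ and $\mathbb 1[U>t]$.

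**Lemma 1.** *Consider a family of functions $\Psi(f_1,\dots,f_7)$ with $f_k\in\mathcal B$. Suppose the fixed map $\Psi$ is bounded by $C_B$ and $C_B$-Lipschitz on the values attained. With probability at least $1-\delta/2$, all sample means in the family are within $C'_Br_n$ of their expectations.*

*Proof.* The function $\Lambda_\tau(X)$ is an average of $K$ functions $\lambda_s(X)\mathbb 1[s\le\tau]$, and averaging does not increase Rademacher complexity. The events $\{s\le\tau\}$ are nested in $s$. After sorting the sample by $\tau$, Lévy's inequality in $\ell_\infty(\mathcal H)$ bounds the complexity by $2\mathfrak R_n$. The same argument bounds each indicator class by $2/\sqrt n$.

Vector contraction now bounds the complexity of the composed family by $C'_B(\mathfrak R_n+n^{-1/2})$. Symmetrization and the bounded differences inequality, applied to $\pm\Psi$, finish the proof. ∎

### A.3 Balanced distributions

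Call a distribution *balanced* if $\gamma^\star_t=B-\lambda^\star_t$ for all $t$. Then $P(U>t\mid X)=e^{-Bt/K}$, which has three consequences.

1. $U$ is independent of $X$, and $P(U=t)\le B/K$ for $t\le K$.
2. The law of $Z$ does not depend on $\lambda^\star$. Under a prior on $\lambda^\star$, the two are independent.
3. Given $Z$ and $\lambda^\star$, the $\Delta_i$ are independent. For $U_i=t\le K$, their means are $p(\lambda_t^\star(X_i))$, where
$$p(z)=\frac{1-e^{-z/K}}{1-e^{-B/K}}.$$

Since $K\ge B$, we have $1/(eB)\le p'\le e/B$ on $[0,B]$. Hence $p$ maps $[B/4,3B/4]$ into $[1/(4e),\,1-1/(4e)]$.

Each lower bound is proved on average over a prior. It therefore holds for some fixed distribution.

## Appendix B: Proof of Proposition 1

Let $h_t=1-e^{-\lambda^\star_t/K}$ and $g_t=1-e^{-\gamma^\star_t/K}$ be the true hazards. Both are at most $B/K$. If a player at time $t$ alone switches to its true intensity, its prediction becomes

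$$F_t^\circ=F_{t-1}+\bar F_{t-1}h_t\qquad\text{or}\qquad G_t^\circ=G_{t-1}+\bar G_{t-1}g_t .$$

With $m_t,m_t'$ from (1), define the residuals $\alpha_t=F_t-m_t$ and $\beta_t=G_t-m'_t$. They vanish at $t=0$.

**Step 1: From the sample to the population.** Let

$$\phi=K\big[(F_t-Y_t)^2-(F_t^\circ-Y_t)^2\big]=e^{-\Lambda_{t-1}}\,K\big(e^{-\lambda^\star_t/K}-e^{-\lambda_t/K}\big)\big(F_t+F_t^\circ-2Y_t\big).$$

This is a function of $\Lambda_{t-1},\lambda_t,\lambda_t^\star,\Gamma_{U-1}$ and $\Delta\mathbb 1[U\le t]$. The function is the same for all $t$. It is bounded and Lipschitz uniformly in $K$, because $z\mapsto Ke^{-z/K}$ is 1-Lipschitz on $[0,B]$. So Lemma 1 applies simultaneously to all $t$ and all profiles, and likewise for the censoring players.

At an $\eta$-equilibrium, $P_n\phi\le\eta$. For a fixed profile, $\mathbb E\phi=K(\|\alpha_t\|^2-\|F_t^\circ-m_t\|^2)$. Put $\zeta=\eta+C_Br_n$. With probability at least $1-\delta$, every $\eta$-equilibrium therefore satisfies, for all $t$,

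$$\|\alpha_t\|^2\le\|F_t^\circ-m_t\|^2+\frac\zeta K,\qquad\|\beta_t\|^2\le\|G_t^\circ-m'_t\|^2+\frac\zeta K. \tag{5}$$

The rest of the proof is deterministic.

**Step 2: The at-risk probability.** Let $A_r$ be the largest of the first $r$ terms of $\|\alpha_1\|,\|\beta_1\|,\|\alpha_2\|,\|\beta_2\|,\dots$, with $A_0=0$.

Suppose functions $w_s(x)\in[0,1]$ satisfy $|w_{s+1}-w_s|\le B/K$. Summation by parts gives

$$\Big\|\sum_{s\le t}w_s\,d\alpha_s\Big\|=\Big\|w_t\alpha_t-\sum_{s<t}(w_{s+1}-w_s)\alpha_s\Big\|\le(1+B)\max_{s\le t}\|\alpha_s\|, \tag{6}$$

and the same holds for $\beta$. Define $H_0=0$ and

$$H_{2t-1}=\bar F_t\bar G_{t-1}-\bar F^\star_t\bar G^\star_{t-1},\qquad H_{2t}=\bar F_t\bar G_t-\bar F^\star_t\bar G^\star_t .$$

By (1),

$$H_{2t-1}-H_{2t-2}=-\bar G_{t-1}\,d\alpha_t,\qquad H_{2t}-H_{2t-1}=-\bar F_t\,d\beta_t .$$

Summing these increments and applying (6) twice gives $\|H_r\|\le2(1+B)A_r$.

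**Step 3: Growth of the residuals.** Again by (1),

$$F_t^\circ-m_t=\alpha_{t-1}+\frac{h_tH_{2t-2}}{\bar G_{t-1}},\qquad G_t^\circ-m'_t=\beta_{t-1}+\frac{g_tH_{2t-1}}{\bar F_t}. \tag{7}$$

The denominators are at least $e^{-B}$. Put $L=2B(1+B)e^B$. At move $r$, the last term in (7) has norm at most $LA_{r-1}/K$. So (5) gives

$$A_r^2\le(1+L/K)^2A_{r-1}^2+\zeta/K .$$

Iterating over the $2K$ moves yields $A_{2K}^2\le2e^{4L}\zeta$.

**Step 4: From residuals to errors.** We have $F_t^\circ-F^\star_t=(1-h_t)(F_{t-1}-F^\star_{t-1})$. By (7), $F_t-F_t^\circ=d\alpha_t-h_tH_{2t-2}/\bar G_{t-1}$. Solving this recursion gives

$$F_t-F_t^\star=\sum_{s\le t}\frac{\bar F_t^\star}{\bar F_s^\star}\Big(d\alpha_s-\frac{h_sH_{2s-2}}{\bar G_{s-1}}\Big).$$

The weights $w_s=\bar F_t^\star/\bar F_s^\star$, $s\le t$, meet the conditions of (6). Hence

$$\|F_t-F^\star_t\|^2\le(1+B+L)^2A_{2K}^2\le2(1+B+L)^2e^{4L}\zeta .$$

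The second identity in (7) gives the same bound for $G$. ∎

## Appendix C: Proof of Proposition 2

Under either head, each bin has probability at most $B/K$, and survival functions are at least $1-B$.

The failure loss in (3) at time $t$ is a bounded Lipschitz function of $\Lambda_t,\Lambda_K,\Gamma_{U-1},\Gamma_t,\Gamma_K$ and two indicators. The censoring loss is similar. By Lemma 1, with probability at least $1-\delta$ all losses are within $\varepsilon=C_Br_n$ of their expectations. An $\eta$-equilibrium is then a $\zeta$-equilibrium of the population game, with $\zeta=\eta+2\varepsilon$.

Let $\rho_t=\bar G^\star_t/\bar G_t$. Given $X$, the expected failure loss at time $t$ is $\bar F_t^2m_t+F_t^2b_t$, where $b_t=\bar F_t^\star\rho_t$. With $u_t=F_t-F_t^\star$, it exceeds its value at $F_t^\star$ by

$$(m_t+b_t)\,u_t^2+2u_t\,\bar F^\star_t\sum_{s\le t}(\rho_t-\rho_{s-1})\,dF^\star_s. \tag{8}$$

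Since $\rho_s\ge1-B$, we have $m_t+b_t\ge1-B$. With $v_s=G_s-G^\star_s$, we have $|\rho_s-1|\le|v_s|/(1-B)$. So the sum in (8) has absolute value at most

$$\frac B{1-B}\Big(|v_t|+\frac1K\sum_{s\le K}|v_s|\Big).$$

Average (8) over $t$ and $X$, and apply Cauchy–Schwarz. The equilibrium condition gives

$$(1-B)\,\mathrm{Reg}(F)-\frac{4B}{1-B}\sqrt{\mathrm{Reg}(F)\,\mathrm{Reg}(G)}\le\zeta .$$

The censoring player satisfies the same inequality with $F$ and $G$ exchanged. There $\rho=\bar F^\star/\bar F$, and $\rho_s$ replaces $\rho_{s-1}$ in (8). Adding the two inequalities gives

$$\Big(1-B-\frac{4B}{1-B}\Big)\big(\mathrm{Reg}(F)+\mathrm{Reg}(G)\big)\le2\zeta .$$

For $B\le1/8$ the first factor is at least $17/56$, so the sum of regrets is at most $7\zeta$.

Finally, (8) is nonnegative when $\rho\equiv1$. The truth is thus a population equilibrium, and hence a $2\varepsilon$-equilibrium on the sample. ∎

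## Appendix D: Proof of Proposition 3

Let $X$ be uniform on the shattered points. Draw $\sigma$ uniformly from $\{\pm1\}^d$, and use the balanced distribution with $\lambda_t^\star=\lambda_\sigma$ for all $t$. Write $\langle f\rangle=d^{-1}\sum_j\sigma_jf(x_j)$. Then $\langle f\rangle\le\|f\|$, and shattering gives $\mathbb E\langle\lambda_\sigma\rangle\ge\kappa$.

Let $n_t$ count the samples with $U_i=t$. Given $Z$, the selected intensity $\hat\lambda_t$ lies in a fixed set of at most $M2^{n_t}$ vectors in $[0,B]^d$, and $\sigma$ is still uniform. Center these vectors at $B/2$. The finite class inequality, Jensen's inequality and $\mathbb En_t\le nB/K$ give

$$\mathbb E\langle\hat\lambda_t\rangle\le\frac B2\sqrt{\frac{2(\log M+nB/K)}{d}}\le\frac\kappa2 .$$

Summing over bins, $\mathbb E\|\hat\Lambda_t-\Lambda^\star_t\|\ge\mathbb E\langle\Lambda^\star_t-\hat\Lambda_t\rangle\ge t\kappa/(2K)$. Both sums lie in $[0,B]$, so

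$$\mathbb E\|\hat F_t-F_t^\star\|^2\ge e^{-2B}\,\frac{t^2\kappa^2}{4K^2}.$$

The average of $(t/K)^2$ over $t\le K$ is at least $1/3$. ∎

## Appendix E: Proof of Proposition 4

### E.1 The prior

Let $m=\lceil\sqrt{8nB\ell/\log D}\,\rceil$, so that $m\le C_B\sqrt n$. Take $m$ disjoint groups of $D'=\lfloor D/m\rfloor\ge D/(2m)$ coordinates. Draw $j_l$ uniformly from group $l$, independently for each $l$. For fixed numbers $a_t\in[3B/8,5B/8]$, use the balanced distribution with

$$\lambda_t^\star(x)=a_t+\frac B{8m}\sum_{l\le m}x_{j_l}\in[B/4,3B/4].$$

Flipping $x_{j_l}$ changes $\Lambda^\star_t$ by $Bt/(4mK)$. Hence $|\mathbb E_X[X_{j_l}\bar F^\star_t]|\ge e^{-B}Bt/(8mK)$.

For a candidate $F$, put $\theta_{l,t}=\mathbb E_X[X_{j_l}\bar F_t]$. Bessel's inequality and $(y-z)^2\ge z^2/2-y^2$ give

$$\|F_t-F_t^\star\|^2\ge\frac{B^2e^{-2B}}{128\,m}\Big(\frac tK\Big)^2-\sum_{l\le m}\theta_{l,t}^2 . \tag{9}$$

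### E.2 A candidate of mesh $\ell$ misses the signal

Fix $l$ and $t$. Condition on $Z$ and on all indices except $j=j_l$, which remains uniform on its group. Let block $k$ contain $n_k$ samples.

Let $Q_k$ be the law of the indicators in block $k$ when the $l$-th summand is deleted from $\lambda^\star$. Let $L_{kj}$ be the likelihood ratio of their actual law, under index $j$, to $Q_k$. By Appendix A.3, deleting the summand changes each success probability by at most $e/(8m)$. Each Bernoulli variance is at least $(4e-1)/(4e)^2$. Therefore

$$\mathbb E_{Q_k}L_{kj}^2\le(1+2/m^2)^{n_k}. \tag{10}$$

For independent test points $X,X'$,

$$\theta_{l,t}^2=\mathbb E_{X,X'}\big[X_jX_j'\,\bar F_t(X)\bar F_t(X')\big].$$

Given $X,X'$, the product $\bar F_t(X)\bar F_t(X')$ has the form $\prod_k\varphi_k$. Here $\varphi_k\in[0,1]$ is a function of the indicators in block $k$, and this function does not depend on $j$. The blocks are independent given $j$, and the $\sigma_j=X_jX_j'$ are independent uniform signs. So the conditional mean of $\theta_{l,t}^2$ is at most

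$$\mathbb E_\sigma\sup_{(\varphi_k)}\frac1{D'}\sum_j\sigma_j\prod_k\mathbb E_{Q_k}[\varphi_kL_{kj}].$$

A product of at most $K$ numbers in $[0,1]$ is $\sqrt K$-Lipschitz. By vector contraction, then Cauchy–Schwarz and (10), the last display is at most

$$\sqrt{2K}\sum_k\mathbb E_\sigma\mathbb E_{Q_k}\Big|\frac1{D'}\sum_j\sigma_jL_{kj}\Big|\le\sqrt{\frac{2K}{D'}}\sum_k(1+2/m^2)^{n_k/2}.$$

Now average over $Z$. Each block lies in the window of $\lfloor\ell K\rfloor$ bins, truncated at $K$, that starts at its first bin. Distinct blocks give distinct windows. There are $K$ windows, and the count in each is binomial with success probability at most $B\ell$. So the sum over $k$ has mean at most $Ke^{nB\ell/m^2}\le KD^{1/8}$.

Let $W_t$ be the sum of $\theta_{l,t}^2$ over all $l$ and all candidates of mesh $\ell$. We have shown that

$$\mathbb EW_t\le2M(mK)^{3/2}D^{-3/8}\le c_0/m. \tag{11}$$

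The last step uses $m\le C_B\sqrt n$ and the condition on $D$. We can make $c_0$ as small as we like by enlarging the constant in that condition.

### E.3 Conclusion

For (a), apply (9) to the selected candidate, average over $t$, and use (11). This gives $\mathbb E\,\mathrm{Reg}(\hat F)\ge c_B/m$, which is the claim.

For (b), put $\ell_0=(\log D/n)^{1/5}\in[1/K,1]$, $r=\lceil\ell_0K\rceil$ and $\ell=\min(1,6\ell_0)$. Then $1/m\ge c_B\ell_0^2$. Let $a_t$ switch between $3B/8$ and $5B/8$ after every $r$ bins.

Suppose a candidate has a block of at least $3r$ bins. That block contains $t-r+1,\dots,t+r$ for some multiple $t$ of $r$. The fitted hazard is constant there, so $\bar F_{t-r}\bar F_{t+r}=\bar F_t^2$. For the truth, at every $x$,

$$\big|\bar F^\star_{t-r}\bar F^\star_{t+r}-(\bar F^\star_t)^2\big|\ge e^{-2B}\frac{Br}{4K}.$$

It follows that $4\max_s\|F_s-F^\star_s\|\ge e^{-2B}B\ell_0/4$. So this candidate has $\mathrm{Reg}_\infty\ge c_B\ell_0^2$.

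Every other candidate has mesh $\ell$, because $3r\le6\ell_0K$. Which case occurs is determined by $Z$, so (11) still applies. Using (9) at $t=K$, in both cases

$$\mathrm{Reg}_\infty(\hat F)\ge c_B\min(\ell_0^2,1/m)-W_K .$$

Also $m\ge\sqrt{8B}/\ell_0^2$, so $1/m$ and $\ell_0^2$ agree up to factors depending on $B$. Take expectations and choose $c_0$ small in (11). ∎

## Appendix F: Proof of Proposition 5

Draw $w\sim\mathcal N(0,I/d)$ and use the balanced distribution with $\lambda^\star_t=\lambda_w$. It is in the model because $B-\lambda_w=\lambda_{-w}$. With $g$ standard normal, put

$$\varepsilon=\frac{Be^{-B}}{40}\,\mathbb E\tanh|g|,\qquad N=\Big\lceil\frac{1+\log M}{\varepsilon^2}\Big\rceil .$$

The hypothesis, with $c_B$ small, ensures $N\le d$.

Fix $t\ge K/2$. Since $w\cdot X$ is standard normal, pairing its values $\pm|g|$ gives

$$\mathbb E\big[-\mathrm{sign}(w\cdot X)\,\bar F^\star_t(X)\big]\ge5\varepsilon. \tag{12}$$

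We show that the same quantity is at most $4\varepsilon$ for the selected model. Then $\mathbb E\|\hat F_t-F_t^\star\|^2\ge\varepsilon^2$ for every $t\ge K/2$, which proves the proposition.

**Step 1: Orthogonal test points.** Let $x_1,\dots,x_N$ be a uniformly random orthogonal system of vectors of length $\sqrt d$, independent of everything else. Each $x_l$ has the law of $X$. Given these points, the $g_l=w\cdot x_l$ are independent standard normals.

Put $\omega_i=(Nd)^{-1}\sum_l(x_l\cdot X_i)^2$. The even moments of a coordinate of $X_i$ are at most those of $g$, so by convexity $\mathbb Ee^{\omega_i/4}\le\sqrt2$. Since $U_i$ is independent of $X_i$, a Chernoff bound shows that with probability at least $1-\varepsilon$,

$$\max_{k\le K}\sum_{i:\,U_i=k}\omega_i\le\frac{2nB}K+4\log\frac K\varepsilon. \tag{13}$$

Condition on $Z$ and the test points, and assume (13). The law of $w$ is unchanged.

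**Step 2: A bound at complex parameters.** Fix a real $w$ and shift it by $\sum_lz_lx_l/d$, where $z_l\in\mathbb C$ and $|z_l|\le1/\varepsilon$. This adds $z_l$ to $g_l$. It adds to $w\cdot X_i$ a number $u_i$ with $|u_i|^2\le N^2\omega_i/(\varepsilon^2d)$. By (13) and the hypothesis, every bin has

$$\sum_{i:\,U_i=k}|u_i|^2\le V:=c_0/\log K,$$

where $c_0$ is as small as we like.

The success probability $q(u)=p\big(\frac B4(2+\tanh u)\big)$ is analytic on $|\mathrm{Im}\,u|\le1$, with derivative bounded by an absolute constant. On the real line it is bounded away from 0 and 1.

For a function $\varphi\in[0,1]$ of the indicators in bin $k$, the mean $\mathbb E_w\varphi$ is a polynomial in the numbers $q(w\cdot X_i)$. Its analytic continuation to the shifted parameter is $\mathbb E_w[\varphi L]$, where

$$L=\prod_{i:\,U_i=k}(1+\xi_i),\qquad\xi_i=\big(q(w\cdot X_i+u_i)-q_i\big)\frac{\Delta_i-q_i}{q_i(1-q_i)},\qquad q_i=q(w\cdot X_i).$$

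The $\xi_i$ are independent and centered, with $|\xi_i|\le C_1|u_i|$ for an absolute constant $C_1$.

Let $S=\sum_i\xi_i$. For small $c_0$ we have $|\sum_i\log(1+\xi_i)-S|\le0.1$. Therefore

$$(|L-1|-1)_+\le e^{|S|+0.1}\,\mathbb 1[|S|>1/2].$$

Hoeffding's inequality for the real and imaginary parts gives $P(|S|>y)\le4e^{-y^2/(4C_1^2V)}$. So $\mathbb E_w(|L-1|-1)_+\le1/K$ when $c_0$ is small. Using $\mathbb E_wL=1$,

$$\big|\mathbb E_w[\varphi L]\big|=\big|\mathbb E_w\varphi-\mathbb E_w[(1-\varphi)(L-1)]\big|\le\mathbb E_w\varphi+\mathbb E_w(1-\varphi)+\frac1K=1+\frac1K. \tag{14}$$

**Step 3: Moments.** Fix a candidate $F$ and a set $A\subseteq\{1,\dots,N\}$. Let $f_A(w)=\mathbb E_w\prod_{l\in A}\bar F_t(x_l)$. Because the candidate is bin-wise, $f_A$ is a product of at most $K$ means of the kind bounded in (14). So $|f_A|\le e$ on the polydisc of radius $1/\varepsilon$ around every real $w$.

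By Cauchy's estimate, the mixed derivative of $f_A$ in $(g_l)_{l\in A}$ is at most $e\,\varepsilon^{|A|}$ in absolute value at every real point. Put $\chi_l=-\mathrm{sign}(g_l)\bar F_t(x_l)$. Averaging over the signs of the $g_l$, $l\in A$, gives, up to sign, $2^{-|A|}$ times the integral of this derivative over $\prod_{l\in A}[-|g_l|,|g_l|]$. Since $\mathbb E|g_l|\le1$,

$$\Big|\mathbb E\prod_{l\in A}\chi_l\Big|\le e\,\varepsilon^{|A|}.$$

Expanding the product gives $\mathbb E\prod_l(1+\varepsilon\chi_l)\le e(1+\varepsilon^2)^N$. As $\varepsilon\le1/2$, we have $1+\varepsilon\chi_l\ge e^{\varepsilon\chi_l-\varepsilon^2}$. Hence $\mathbb E\exp(\varepsilon\sum_l\chi_l)\le e^{1+2N\varepsilon^2}$. The maximum over the $M$ candidates therefore satisfies

$$\mathbb E\max\frac1N\sum_l\chi_l\le2\varepsilon+\frac{1+\log M}{\varepsilon N}\le3\varepsilon .$$

Failure of (13) adds at most $\varepsilon$. The selected model is independent of the test points, so its analogue of (12) is at most $4\varepsilon$. ∎

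## Appendix G: Proof of Proposition 6

Let $X$ be uniform on $\{\pm1\}^D$, and draw $j$ uniformly from $\{1,\dots,D\}$. Use the softmax head with $\gamma^\star_t=0$ and

$$\lambda^\star_t(x)=\tfrac B2(1+x_j)\ \text{ for }t\le K/2,\qquad\lambda^\star_t(x)=\tfrac B2(1-x_j)\ \text{ for }t>K/2 .$$

Put $b=B/(2+B)$. Then $P(T\le K\mid X)=b$, and $\mathbb E_X[X_jF^\star_t]=bt/K$ for $t\le K/2$.

Under the hazard head, the same distribution has intensities $K\log(\bar F^\star_{t-1}/\bar F^\star_t)\le K\,dF_t^\star/\bar F_t^\star\le B$. They depend only on $x_j$, so they also lie in $\mathcal A_D$.

Let $\pi$ be an independent uniform permutation of $\{1,\dots,K\}$. By order-blindness, we may generate the candidates by running the learner on $(X_i,\pi(T_i))_i$ and undoing $\pi$ in its output.

Let $E$ be the event that no two failures fall in the same bin $t\le K$. Each pair collides with probability at most $B/K$, so $P(E)\ge1/2$. Define labels $\tilde T_i=\pi(T_i)$ on $E$. Off $E$, give the samples with $T_i\le K$ fresh, uniformly random, distinct labels. In both cases keep the label $K+1$.

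In the sample $(X_i,\tilde T_i)_i$, the covariates are uniform, the set of failures is independent of them, and the failure labels are uniformly random and distinct. This sample is therefore independent of $j$.

Let $q_1(x),\dots,q_{K+1}(x)$ be the probabilities of one candidate trained on this sample. Let $s_{kj}$ be the sign of $\mathbb E_X[X_jq_k]$. Since $\sum_kq_k=1$, the finite class inequality gives

$$\frac1D\sum_{j}\sum_k\big|\mathbb E_X[X_jq_k]\big|\le\mathbb E_X\max_k\frac1D\sum_js_{kj}X_j\le\sqrt{\frac{2\log(K+1)}D}.$$

Let $W$ be the sum of $\sum_k|\mathbb E_X[X_jq_k]|$ over all candidates, at the true $j$. By independence, $\mathbb EW\le M\sqrt{2\log(K+1)/D}$. The condition on $D$ makes this at most $b^2/50$.

On $E$, each $\hat F_t$ is a sum of some of the $q_k$ of one candidate, so $|\mathbb E_X[X_j\hat F_t]|\le W$. For $t\le K/2$ this gives

$$\|\hat F_t-F_t^\star\|^2\ge(bt/K-W)_+^2\ge(bt/K)^2-W .$$

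Summing over $t\le K/2$ shows that $\mathrm{Reg}(\hat F)\ge b^2/24-W/2$ on $E$. Hence $\mathbb E\,\mathrm{Reg}(\hat F)\ge b^2/48-b^2/100\ge b^2/100$. ∎
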